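# A self-normalized Lagrange multiplier test for a monotonic continuous treatment effect curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratio intervals for the value of a monotone dose-response curve need a variance estimate, and a simulated critical value that depends on the unknown flatness of the curve. The null fit behind them also produces a Lagrange multiplier. We ask whether the multiplier can itself be used for inference, and find that it removes both needs. It is the difference of a right and a left maximum of partial sums. We prove that the share of either maximum in their sum is asymptotically no more dispersed than a uniform variable, at every flatness level. Hence two isotonic regressions, which weight the two sides of the dose by $0.025$ and $0.975$ in the two possible ways, give the endpoints of a doubly robust, rate-adaptive interval. Its asymptotic coverage lies between $95\%$ and $96.74\%$. With $K$ subsamples the least favourable law is Beta$(K,K)$, and the limit laws are stochastically ordered in the flatness exponent for every $K$. A second interval, also free of the variance, remains valid at kinks. The proofs rest on a comparison theorem for the maximum of Brownian motion minus a convex function.

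## 1 Introduction

Our subject is inference, from observational data, for the value $t_0=\theta_0(a_0)$ of a nondecreasing dose-response curve at a fixed dose. Confounding can be removed by replacing each outcome with the doubly robust pseudo-outcome of [KMMS17]. Isotonic regression of the pseudo-outcomes then estimates $\theta_0$ without a bandwidth [WGC20]. Forming an interval is harder. If $|\theta_0(a)-t_0|$ behaves like $\rho|a-a_0|^\beta$, the limit theory involves the scale $\rho$, the flatness exponent $\beta$ and a variance $\kappa_0(a_0)$.

Doss [Dos25] eliminates $\rho$ by inverting a likelihood ratio test, whose statistic converges to $\kappa_0(a_0)\mathbb D_\beta$. The variance is estimated by smoothing, and the quantiles of $\mathbb D_\beta$ are simulated. For unknown $\beta$ he uses the quantile at an assumed upper bound. This relies on $\mathbb D_\beta$ being stochastically increasing in $\beta$, for which the evidence given is numerical.

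His analysis represents the null-constrained fit by adding a Lagrange multiplier to one observation. In regular models the multiplier gives the third classical test, alongside the Wald and likelihood ratio tests. In [Dos25] it is only a tool in the proofs. We ask what test it gives here.

The multiplier splits into a left part and a right part, and their ratio is asymptotically free of both $\rho$ and $\kappa_0(a_0)$. Inverting the ratio leads to the following rule.

> Fit an isotonic regression with weight $\alpha/2$ on the observations to the left of $a_0$ and weight $1-\alpha/2$ on those to the right. Swap the weights and fit again. The two fitted values at $a_0$ are the endpoints of an asymptotic $1-\alpha$ confidence interval, whatever the value of $\beta$.

Our contributions are these.

1. We prove that the maximum of Brownian motion minus a convex function has a log-concave density, and that flatter functions give smaller maxima in the star order. We deduce that the limit laws of our statistic are stochastically ordered over $0\le\beta\le\infty$, with explicit laws at both ends (Theorem 3.1).
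2. We obtain sharp lower and upper bounds on the asymptotic coverage, and the rate and limit law of the endpoints (Theorem 3.2). The coverage bounds require only that the curve be locally odd. They do not require a power law.
3. We use the other end of the ordering to construct an interval that requires no local symmetry (Theorem 3.3). It covers kinks, where every method simulated in [Dos25] fails. We also treat the case of no treatment effect (Proposition 3.1).

Ordinary isotonic regression is the special case without confounders. Even there, we know of no earlier interval that is proved valid and rate-adaptive for every $\beta$ without a variance estimate, a tuning parameter or a split of the regression sample. We do not settle the ordering of the laws $\mathbb D_\beta$ themselves.

Section 2 gives the setup and Section 3 the results. Section 4 gives numerical values and limitations. Most proofs are in the appendices.

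### 1.1 Literature on pointwise inference for monotone curves

The likelihood ratio method is due to [BW01], and the multiplier representation of the null fit to [GJ15]. Two earlier proposals are closest to ours. The score statistics of [BW05] are weighted distances between the full and null fits. In [BBS16], a ratio of two discrepancy statistics is used to cancel the variance. Both assume a nonzero derivative and use simulated quantiles.

For unknown flatness, the interval of [DHZ21] needs a variance estimate and a critical value calibrated over a range of exponents. The bootstrap of [CJN24] needs an upper bound on the exponent and numerical derivatives. The HulC method [KBW24] needs neither, and [MSK23] proves its validity for locally symmetric curves. It takes the range of estimates from about $\log_2(2/\alpha)$ disjoint subsamples. Intervals from averaged subsample estimates [BDS19] need many subsamples or a known limit law. Our calibration holds for every fixed number of subsamples, including one. Adaptive intervals without local symmetry are known in Gaussian models [Düm03, CLX13], where they use the noise level.

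The maximum of Brownian motion minus a parabola has Airy-function representations [Gro10, JLM10]. Our arguments apply to all convex functions and use no such formulas. The use of the star order to compare scale-free statistics comes from life testing [BP66, MOP67]. The path-switching argument in Appendix A is that of [KM59].

## 2 Causal notation and problem setup

### 2.1 Notation

The observations $\mathbf W_i=(\mathbf L_i,A_i,Y_i)$, $i\le n$, are independent with law $\mathbb P_0$. They consist of confounders, a dose and an outcome. Let $Q_0$ be the law of $\mathbf L$ and $F_0$ the distribution function of $A$. Put $\mu_0(\mathbf l,a)=\mathbb E(Y\mid \mathbf L=\mathbf l,A=a)$. The normalized propensity $g_0(\cdot,a)$ is the density of $\mathbf L$ given $A=a$ with respect to $Q_0$. The target is
$$\theta_0(a)=\int\mu_0(\mathbf l,a)\,dQ_0(\mathbf l).$$
It is the causal dose-response curve under consistency, positivity and ignorability. We write $\|f\|_a^2=\int f(\mathbf l,a)^2dQ_0(\mathbf l)$, and $\le_{st}$ for the usual stochastic order.

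#### 2.1.1 Limit distribution notation

Let $B$ be a standard Brownian motion. Let $\mathcal G$ consist of the convex functions $G:[0,\infty)\to[0,\infty)$ that vanish exactly at $0$, together with the function $G_\infty$ equal to $0$ on $[0,1]$ and $+\infty$ on $(1,\infty)$. Put $G_\beta(u)=u^{\beta+1}$ for $0\le\beta<\infty$. For $G\in\mathcal G$ define
$$M_G=\sup_{u\ge0}\{B(u)-G(u)\},\qquad \mathbb T_{G,K}=\frac{S}{S+S'},$$
where $S$ and $S'$ are independent, and each is a sum of $K$ independent copies of $M_G$. Almost surely the supremum is attained and $0<M_G<\infty$.

We abbreviate $\mathbb T_{G_\beta,K}$ to $\mathbb T_{\beta,K}$. The variable $M_{G_0}$ is exponential, so $\mathbb T_{0,K}$ has the Beta$(K,K)$ law. The variable $M_{G_\infty}$ is half-normal.

For $H\in\mathcal G$ and $c>0$ put $H^c(u)=H(c^2u)/c$. Brownian scaling gives $M_{H^c}=_dM_H/c$. For finite-valued $G\in\mathcal G$, we call $H$ *flatter* than $G$, and write $G\preceq H$, if for every $c>0$ there is $u_0\in[0,\infty]$ such that
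$$H^c(u)\le G(u)\ \text{ for }u\le u_0,\qquad H^c(u)\ge G(u)\ \text{ for }u>u_0 .$$
We have $G_\beta\preceq G_{\beta'}$ for $\beta<\beta'$. Since $G(u)/u$ is nonnegative and nondecreasing, we also have $G_0\preceq G\preceq G_\infty$ for every finite-valued $G\in\mathcal G$.

### 2.2 Method setup

For $\eta=(\mu,g)$ the pseudo-outcome is
$$\xi(\mathbf W;\eta)=\frac{Y-\mu(\mathbf L,A)}{g(\mathbf L,A)}+\int\mu(\mathbf l,A)\,dQ_0(\mathbf l).$$
Its double robustness is the identity
$$\mathbb E\{\xi(\mathbf W;\eta)\mid A=a\}-\theta_0(a)=\int\Big[(\mu_0-\mu)\Big(\frac{g_0}{g}-1\Big)\Big](\mathbf l,a)\,dQ_0(\mathbf l).\tag{1}$$

Divide the indices into $J\ge2$ folds $V_1,\dots,V_J$ of equal size. Estimate $\hat\eta_j=(\hat\mu_j,\hat g_j)$ from the data outside $V_j$. For $i\in V_j$, let $\hat\xi_i$ be $\xi(\mathbf W_i;\hat\eta_j)$ with $Q_0$ replaced by the empirical law of the confounders in $V_j$.

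Let $K$ divide $J$, and merge the folds into $K$ groups $I_1,\dots,I_K$ of equal size. Both $J$ and $K$ are fixed. The choice $K=1$ pools all pseudo-outcomes in one regression, and $K=J$ is the cross fitting scheme of [Dos25]. Without confounders one may take $\hat\mu_j=0$ and $\hat g_j=1$, so that $\hat\xi_i=Y_i$.

For a hypothesized value $t$ define
$$\Lambda_k^+(t)=\max_{b\ge a_0}\sum_{i\in I_k:\,a_0<A_i\le b}(t-\hat\xi_i),\qquad
\Lambda_k^-(t)=\max_{b}\sum_{i\in I_k:\,b\le A_i\le a_0}(\hat\xi_i-t),$$
and $\Lambda^\pm=\sum_k\Lambda_k^\pm$. The first maximum includes the empty sum. The second is over nonempty sums, because [Dos25] imposes the null constraint at the last dose not exceeding $a_0$. We work on the event, of probability tending to one, that every group has doses on both sides of $a_0$. Our test statistic is
$$T_n=\frac{\Lambda^+(t_0)}{\Lambda^+(t_0)+\Lambda^-(t_0)}.$$

## 3 Causal Lagrange multiplier inference

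### 3.1 Modeling assumptions

Throughout, $C$ is a fixed finite constant.

**Assumption CM.** The dose takes values in an interval with $a_0$ in its interior. The function $F_0$ is continuous, and strictly increasing on that interval. Also $\mathbb E(|Y|^3\mid \mathbf L,A)\le C$ and $0<g_0\le C$.

**Assumption M1.** The curve $\theta_0$ is nondecreasing and continuous at $a_0$, and $\theta_0(a)\ne t_0$ for $a\ne a_0$.

Put $U=F_0(A)-F_0(a_0)$, which is uniform on an interval $[-\bar h_-,\bar h_+]$ of length one. Define the convex functions
$$\Theta_\pm(h)=\mathbb E\big[\,|\theta_0(A)-t_0|\,\mathbf 1\{0<\pm U\le h\}\big],\qquad 0\le h\le\bar h_\pm .$$
The ratio $\Theta_\pm(h)^2/h$ increases strictly from zero. So for large $n$ there is a unique $h_n^\pm>0$ with $n\Theta_\pm(h_n^\pm)^2=h_n^\pm$. The local rate and the local shape are
$$r_n^\pm=(nh_n^\pm)^{-1/2}=\frac{\Theta_\pm(h_n^\pm)}{h_n^\pm},\qquad G_n^\pm(u)=\frac{\Theta_\pm(h_n^\pm u)}{\Theta_\pm(h_n^\pm)} .$$
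Under M1, both $h_n^\pm$ and $r_n^\pm$ tend to zero. We extend $G_n^\pm$ beyond $\bar h_\pm/h_n^\pm$ with its final slope. Then $G_n^\pm\in\mathcal G$, and
$$G_n^\pm(u)\le u\ \text{ for }u\le1,\qquad G_n^\pm(u)\ge u\ \text{ for }u\ge1.\tag{2}$$

The next two assumptions are used only where stated.

**Assumption M2** (local oddness). For each $c>1$, we have $\Theta_+(h/c)\le\Theta_-(h)\le\Theta_+(ch)$ for all small $h$.

**Assumption M3** (one-sided power laws). As $h\downarrow0$, $\Theta_\pm(h)\sim c_\pm h^{\beta_\pm+1}$, with $c_\pm,\beta_\pm\in(0,\infty)$.

The flatness assumption of [Dos25] is $\theta_0(a)-t_0\sim\rho\,\mathrm{sign}(a-a_0)|a-a_0|^\beta$ with $\rho,\beta>0$. If $F_0'(a_0)>0$, it implies M2 and M3, and it gives $G_n^\pm\to G_\beta$ and $r_n^\pm\asymp n^{-\beta/(2\beta+1)}$.

The nuisance assumptions involve a nonrandom $\eta_\infty=(\mu_\infty,g_\infty)$ and a neighbourhood $\mathcal N$ of $a_0$. They are required for each $j$.

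**Assumption N1.** We have $|\hat\mu_j|,|\mu_\infty|\le C$ and $\hat g_j,g_\infty\ge1/C$. Either $\mu_\infty=\mu_0$ or $g_\infty=g_0$. The function $\kappa_0(a)=\mathrm{Var}\{\xi(\mathbf W;\eta_\infty)\mid A=a\}$ is positive and continuous at $a_0$.

**Assumption N2.** The error $d_j(a)=\|\hat\mu_j-\mu_\infty\|_a+\|\hat g_j-g_\infty\|_a$ satisfies $\sup_{\mathcal N}d_j\to_p0$.

**Assumption N3.** The product $e_j(a)=\|\hat\mu_j-\mu_0\|_a\|\hat g_j-g_0\|_a$ satisfies $\sup_{\mathcal N}e_j=o_p(r_n^+\wedge r_n^-)$ and $\int e_j\,dF_0\to_p0$.

Thus one nuisance estimator may be inconsistent if the other converges fast enough.

### 3.2 Estimators

The function $\Lambda^+$ is continuous, nonnegative and nondecreasing. The function $\Lambda^-$ is continuous and decreases strictly from $+\infty$ to $-\infty$. For $0<w<1$, let $\hat\theta_n(w)$ be the unique solution in $t$ of
$$w\,\Lambda^-(t)=(1-w)\,\Lambda^+(t).$$
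It is nondecreasing in $w$. Fix $\alpha\in(0,1)$, and let $w_\alpha$ be the $\alpha/2$ quantile of Beta$(K,K)$. Our interval is
$$\mathrm{CI}_n=[\,\hat\theta_n(w_\alpha),\ \hat\theta_n(1-w_\alpha)\,].$$
When $\Lambda^+(t_0)$ and $\Lambda^-(t_0)$ are positive,
$$t_0\in\mathrm{CI}_n\iff w_\alpha\le T_n\le1-w_\alpha.\tag{3}$$

To connect this with [Dos25], take $K=1$, sort the data by dose, and let $k_0$ index the last dose not exceeding $a_0$. The multiplier $\hat\lambda_n$ is defined there by
$$\max_{k\le k_0}\min_{i\ge k_0}\frac{n\hat\lambda_n+\sum_{j=k}^i\hat\xi_j}{i-k+1}=t_0 .$$

**Lemma 3.1.** *Let $K=1$. Then $n\hat\lambda_n=\Lambda^+(t_0)-\Lambda^-(t_0)$. Moreover, $\hat\theta_n(w)$ is the value at index $k_0$ of the isotonic regression of the $\hat\xi_j$ with weights $w_j=w$ for $j\le k_0$ and $w_j=1-w$ for $j>k_0$.*

*Proof.* Removing positive denominators does not change the sign of a finite max-min. By the max-min formula [RWD88, Section 1.4], the weighted fit minus $t$ therefore has the sign of
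$$\max_{k\le k_0}\min_{i\ge k_0}\sum_{j=k}^iw_j(\hat\xi_j-t)=w\Lambda^-(t)-(1-w)\Lambda^+(t).$$
In the same way, the equation for $\hat\lambda_n$ is equivalent to $n\hat\lambda_n+\Lambda^-(t_0)-\Lambda^+(t_0)=0$. ∎

For $K=1$ we have $w_\alpha=\alpha/2$, which gives the rule in the Introduction. The rule also has a bootstrap interpretation. Draw two independent standard exponential weights, one for each side of $a_0$. The normalized weight $w$ is then uniform, and $\mathrm{CI}_n$ is the percentile interval of this two-weight bootstrap. The usual bootstrap, with one weight per observation, is inconsistent for estimators of this type [SBW10, CJN24].

### 3.3 Ordering of the limit distributions

**Theorem 3.1.** *Let $G,H\in\mathcal G$.*

*(a) $M_G$ has a log-concave density that is positive on $(0,\infty)$.*

*(b) If $G\preceq H$, then $M_G=_d\psi(M_H)$ for an increasing bijection $\psi$ of $(0,\infty)$ such that $\psi(x)/x$ is nondecreasing.*

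*(c) If $G\preceq H$, then $|\mathbb T_{H,K}-\tfrac12|\le_{st}|\mathbb T_{G,K}-\tfrac12|$ for every $K\ge1$.*

*In particular, $|\mathbb T_{\beta,K}-\tfrac12|$ is stochastically nonincreasing in $\beta\in[0,\infty]$, and every $G\in\mathcal G$ satisfies*
$$|\mathbb T_{\infty,K}-\tfrac12|\ \le_{st}\ |\mathbb T_{G,K}-\tfrac12|\ \le_{st}\ |\mathrm{Beta}(K,K)-\tfrac12|.\tag{4}$$

The proof is in Appendix A. The relation in (b) is the star order. The least favourable exponent here is $\beta=0$, whereas the simulations in [Dos25] point to $\beta=\infty$ for the likelihood ratio.

Exchangeability of the $2K$ maxima could not replace (4) for small $K$. Permuting them gives two-sided $p$-values of at least $2/\binom{2K}{K}$, which equals $1$ for $K=1$ and $0.1$ for $K=3$.

### 3.4 Lagrange multiplier asymptotics

For $0<\beta<\infty$ and independent Brownian motions $B_k^\pm$, put
$$M_k^\pm(v)=\sup_{u\ge0}\{\pm vu+B_k^\pm(u)-u^{\beta+1}\}.$$
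The maximizers are positive, so these continuous functions are strictly monotone. They tend to infinity as $\pm v\to\infty$. Let $\mathbb V_{\beta,K}(w)$ be the unique solution in $v$ of $w\sum_kM_k^-(v)=(1-w)\sum_kM_k^+(v)$.

**Theorem 3.2.** *Let Assumptions CM, M1, M2 and N1–N3 hold, and write $r_n=r_n^+$.*

*(a) Both endpoints of $\mathrm{CI}_n$ are $t_0+O_p(r_n)$, and*
$$1-\alpha\le\liminf_n\mathbb P(t_0\in\mathrm{CI}_n)\le\limsup_n\mathbb P(t_0\in\mathrm{CI}_n)\le\mathbb P(w_\alpha\le\mathbb T_{\infty,K}\le1-w_\alpha).$$
*For $K=1$ the upper bound is $1-\frac4\pi\arctan\frac{\alpha}{2-\alpha}$.*

*(b) Suppose that $G_n^+(u)\to G_\beta(u)$ for all $u\neq1$, where $0\le\beta\le\infty$. Then $T_n\to_d\mathbb T_{\beta,K}$. The limiting coverage is nondecreasing in $\beta$. It equals the lower bound in (a) at $\beta=0$ and the upper bound at $\beta=\infty$.*

*(c) If $0<\beta<\infty$ in (b), then, jointly for $w\in\{w_\alpha,1-w_\alpha\}$,*
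$$r_n^{-1}\{\hat\theta_n(w)-t_0\}\to_d\{K\kappa_0(a_0)\}^{\beta/(2\beta+1)}\,\mathbb V_{\beta,K}(w).$$
*As $K\to\infty$, these two limit variables are $O_p(K^{-1/(4\beta+2)})$.*

The proof is in Appendix B. Both bounds in (a) are attained by continuous curves. With a uniform dose, an odd curve with $|\theta_0(a)-t_0|=1/\log(1/|a-a_0|)$ near $a_0$ gives $\beta=0$. One with $|\theta_0(a)-t_0|=e^{-1/|a-a_0|}$ gives $\beta=\infty$.

The Wald interval built from the true $\beta$, $\rho$ and $\kappa_0(a_0)$ has length asymptotic to a constant times $r_n$. By (c), a large fixed $K$ makes $\mathrm{CI}_n$ shorter than that by any desired factor, with limiting probability near one. This is the divide-and-conquer effect of [BDS19]. It is a statement at a fixed curve, and we claim no uniform gain.

### 3.5 An adaptive procedure without symmetry

When M2 fails, the two sides of $a_0$ can have different scales. We then compare groups on the same side. If $t$ is well above $t_0$, the $\Lambda_k^+(t)$ are dominated by a common drift and are nearly equal. At $t=t_0$, Theorem 3.1(b) makes them asymptotically at least as unequal as half-normal variables.

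Let $K\ge2$. Choose $c_\alpha\in(0,1)$ so that $K$ independent half-normal variables satisfy $\min\le c_\alpha\max$ with probability $\sqrt{1-\alpha}$. For $K=2$ this gives $c_\alpha=\tan(\frac\pi4\sqrt{1-\alpha})$. Define
$$\hat u_n=\sup\{t:\min_k\Lambda_k^+(t)\le c_\alpha\max_k\Lambda_k^+(t)\},\qquad
\hat\ell_n=\inf\{t:\min_k\Lambda_k^-(t)\le c_\alpha\max_k\Lambda_k^-(t)\}.$$

**Theorem 3.3.** *Under Assumptions CM, M1 and N1–N3,*
$$\liminf_n\mathbb P(\hat\ell_n\le t_0\le\hat u_n)\ge1-\alpha .$$
*If M3 also holds, then $(\hat u_n-t_0)_+=O_p(n^{-\beta_+/(2\beta_++1)})$ and $(t_0-\hat\ell_n)_+=O_p(n^{-\beta_-/(2\beta_-+1)})$.*

Each endpoint thus adapts to the flatness on its own side. The proof is in Appendix B.

### 3.6 Flat curves

Assumption M1 excludes the case of no treatment effect. In that case the maxima do not localize, and the error from averaging over the confounders need not be negligible. A slowly shrinking window restores localization.

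**Proposition 3.1.** *Assume CM, N1, N2 and $0<F_0'(a_0)<\infty$. Restrict the sums defining $\Lambda_k^\pm$ to $|A_i-a_0|\le\delta_n$, where $\delta_n\to0$ and $n\delta_n\to\infty$.*

*(a) Suppose that $\theta_0$ is constant near $a_0$, and that N3 holds with $(n\delta_n)^{-1/2}$ in place of $r_n^\pm$. Then $T_n\to_d\mathbb T_{\infty,K}$. The interval $\mathrm{CI}_n$ has limiting coverage at least $1-\alpha$ and length $O_p((n\delta_n)^{-1/2})$.*

*(b) Theorem 3.2 remains true whenever $\delta_n/h_n^+\to\infty$.*

With $\delta_n=1/\log n$, one procedure therefore covers the flat case and every exponent allowed in [Dos25].

## 4 Numerical values and limitations

The weights for a nominal $95\%$ interval are as follows.

| $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $w_{0.05}$ | 0.025 | 0.094 | 0.147 | 0.212 | 0.289 |

For $K=1$ and nominal levels $90\%$, $95\%$ and $99\%$, the largest possible limiting coverages are about $93.3\%$, $96.7\%$ and $99.4\%$.

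Our statistical results are asymptotic at a fixed curve, and we report no simulations. For $K=1$ the length has the same order as that of the Wald interval, but we expect its constant to be larger.

The approximation for $K=1$ may also need large samples, because a discrete maximum has an atom at zero. For a flat curve with $m$ independent, identically distributed, symmetric continuous errors on the right, Sparre Andersen's theorem gives $\mathbb P\{\Lambda^+(t_0)=0\}=\binom{2m}m4^{-m}$. This is about $0.025$ at $m=500$.

---

# Appendices

## A Brownian maxima: proof of Theorem 3.1

Facts (F1)–(F5) are stated in Appendix C.

### A.1 Log-concavity

For $m>0$, let $\mathcal C(m)$ be the set of laws on $[0,\infty)$ with a density $f$ such that $e^{2my}f(y)$ is nonincreasing and log-concave. Note that $\mathcal C(m')\subset\mathcal C(m)$ for $m\le m'$.

**Lemma A.1.** *Let $X,E_1,E_2$ be independent. Suppose that $X$ has law in $\mathcal C(m)$, and that $E_1,E_2$ are exponential with rates $b+2m$ and $b>0$. Then $E_1+(X-E_2)_+$ has law in $\mathcal C(m)$.*

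*Proof.* The variable $(X-E_2)_+$ has density $k(y)=b\int_0^\infty e^{-bs}f(y+s)\,ds$ on $(0,\infty)$, and an atom of mass $k(0)/b$ at zero. For $y\ge0$ put
$$\ell(y)=e^{2my}k(y)=b\int_0^\infty e^{-(b+2m)s}\,e^{2m(y+s)}f(y+s)\,ds .$$
This function is nonincreasing, and it is log-concave by (F1). Both properties persist on $\mathbb R$ if we set $\ell(y)=\ell(0)$ for $y<0$. The density $\tilde f$ of $E_1+(X-E_2)_+$ satisfies
$$e^{2my}\tilde f(y)=(b+2m)e^{-by}\Big\{\frac{\ell(0)}b+\int_0^ye^{bs}\ell(s)\,ds\Big\}=(b+2m)\int_0^\infty e^{-bs}\ell(y-s)\,ds .$$
The right side is nonincreasing, and it is log-concave by (F1). ∎

*Proof of Theorem 3.1(a).* The claim is clear for $G_\infty$, so let $G$ be finite-valued, with right derivative $G'$. We approximate $G$ by a function whose slope changes at Poisson times. Let $\Pi$ be a unit-rate Poisson process independent of $B$. For an integer $\nu\ge1$ put
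$$m_j=G'\big(\min(j,\nu^2)/\nu\big)\quad(j\ge1),\qquad G^{(\nu)}(u)=\int_0^um_{1+\Pi(\nu s)}\,ds .$$
The $m_j$ are positive and nondecreasing.

Let $s_j$ be the $j$th jump time of $\Pi(\nu\,\cdot)$, with $s_0=0$. Let $X_j$ be the supremum of the increment of $B-G^{(\nu)}$ from time $s_{j-1}$ onward. Then $X_{\nu^2}$ is exponential with rate $2m_{\nu^2}$, so its law is in $\mathcal C(m_{\nu^2})$.

On $[s_{j-1},s_j]$, let $E_1$ be the maximal increment and let $E_1-E_2$ be the final increment. Then
$$X_j=\max(E_1,\,E_1-E_2+X_{j+1})=E_1+(X_{j+1}-E_2)_+ .$$
By (F4) and independence of increments, the three variables on the right are independent. The variables $E_1,E_2$ are exponential with rates $b+2m_j$ and $b$, where $b=(m_j^2+2\nu)^{1/2}-m_j$. Lemma A.1 and backward induction show that the law of $X_1=\sup(B-G^{(\nu)})$ is in $\mathcal C(m_1)$. In particular, its density is log-concave and nonincreasing.

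Let $\nu\to\infty$. Almost surely $G^{(\nu)}\to G$ locally uniformly, by the law of large numbers and dominated convergence. Also $G^{(\nu)}(u)\ge uG^{(\nu)}(1)$ for $u\ge1$, while $B(u)=o(u)$. Hence $X_1\to M_G$ almost surely.

The law of $M_G$ has unbounded support, because $M_G\ge B(1)-G(1)$. By (F1) it has a log-concave density. Its distribution function is concave on $[0,\infty)$, being a limit of concave functions, so its support contains $0$. The density is therefore positive on $(0,\infty)$. ∎

### A.2 The star order

**Lemma A.2.** *Let $G\preceq H$ and $c>0$. Put $d(y)=\mathbb P(M_{H^c}\ge y)-\mathbb P(M_G\ge y)$. There are no $0<y<y'$ with $d(y)<0<d(y')$.*

*Proof.* Let $u_0$ be the crossing point in the definition of $\preceq$, and put $\Gamma=\min(G,H^c)$. This function is continuous, except that for $H=G_\infty$ it is left-continuous with one upward jump. Let $\tau_y$ be the first time that $B-\Gamma\ge y$. When $\tau_y$ is finite, $B(\tau_y)-\Gamma(\tau_y)=y$.

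For $\Phi\in\{G,H^c\}$ put
$$p_\Phi(s)=\mathbb P\Big(\sup_{u\ge s}\{B(u)-B(s)+\Gamma(s)-\Phi(u)\}\ge0\Big).$$
The process $B-\Phi$ cannot reach $y$ before $\tau_y$. So the strong Markov property gives $\mathbb P(M_\Phi\ge y)=\mathbb E[p_\Phi(\tau_y);\tau_y<\infty]$. We have $p_{H^c}(s)=1$ for $s\le u_0$ and $p_G(s)=1$ for $s>u_0$. Therefore
$$d(y)=\mathbb E\phi_1(\tau_y)-\mathbb E\phi_2(\tau_y),$$
where $\phi_1(s)=(1-p_G(s))\mathbf 1\{s\le u_0\}$ and $\phi_2(s)=(1-p_{H^c}(s))\mathbf 1\{s>u_0\}$, and both are set to zero at $\infty$. These functions are nonnegative and do not depend on $y$.

For $y<y'$ consider the processes $y+\Gamma-B$ and $y'+\Gamma-B'$, where $B'$ is an independent Brownian motion. Let $\tau$ and $\tau'$ be their hitting times of zero, and let $\varsigma$ be their first meeting time. Their difference is continuous. If $\phi_1(\tau')\phi_2(\tau)>0$, then $\tau'\le u_0<\tau$. The process that starts higher then reaches zero first, so $\varsigma<\tau\wedge\tau'$.

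Exchanging the two paths after $\varsigma$ preserves their joint law, by the strong Markov property. It also preserves the event $\{\varsigma<\tau\wedge\tau'\}$, on which it exchanges $\tau$ and $\tau'$. Hence
$$\mathbb E\phi_1(\tau_{y'})\,\mathbb E\phi_2(\tau_y)=\mathbb E[\phi_1(\tau)\phi_2(\tau');\ \varsigma<\tau\wedge\tau']\le\mathbb E\phi_1(\tau_y)\,\mathbb E\phi_2(\tau_{y'}).$$
If $d(y)<0<d(y')$, the left side would be strictly larger than the right side. ∎

*Proof of Theorem 3.1(b).* Let $F_G$ and $F_H$ be the distribution functions of $M_G$ and $M_H$. By part (a), $\psi=F_G^{-1}\circ F_H$ is an increasing bijection of $(0,\infty)$, and $M_G=_d\psi(M_H)$.

Suppose that $\psi(x)/x>1/c>\psi(x')/x'$ for some $x<x'$ and $c>0$. Since $M_{H^c}=_dM_H/c$, we get $d(x/c)=F_G(x/c)-F_H(x)<0$. Similarly $d(x'/c)>0$. This contradicts Lemma A.2. ∎

### A.3 Ratios of sums

*Proof of Theorem 3.1(c).* Let $X=_dM_H$, and interpolate by
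$$X_s=(1-s)X+s\psi(X),\qquad 0\le s\le1 .$$

We first show that $X_s$ has a log-concave density $f_s$. Its quantile function is $q_s=(1-s)q_0+sq_1$. By part (a) and (F3), the functions $1/q_0'$ and $1/q_1'$ are concave. The function $1/q_s'$ is their weighted harmonic mean. The harmonic mean is jointly concave and increasing in its arguments, so $1/q_s'$ is concave. The claim follows from (F3).

Fix $0<s<1$ and put $r(x)=\psi(x)/x$. Then $\partial_sX_s=X_s\,v_s(X_s)$, where $v_s$ is defined by
$$v_s(X_s)=\frac{r(X)-1}{1+s\{r(X)-1\}} .$$
The variable $X_s$ increases with $X$, and $r$ is nondecreasing by part (b). So $v_s$ is nondecreasing, with values between $-1/(1-s)$ and $1/s$.

Let $S_s=\sum_{k\le K}X_{s,k}$ be a sum of independent copies of the interpolation. Put $m_s(z)=\mathbb E(\partial_s\log S_s\mid S_s=z)$. For $K=1$ this is $v_s(z)$. For $K\ge2$, let $p_s$ be the density of a sum of $K-1$ copies of $X_s$, which is log-concave by (F1). Exchangeability gives
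$$m_s(z)=\frac{\mathbb E\{X_{s,1}v_s(X_{s,1})\mid S_s=z\}}{\mathbb E(X_{s,1}\mid S_s=z)}=\frac{\int v_s(x)\,xf_s(x)\,p_s(z-x)\,dx}{\int xf_s(x)\,p_s(z-x)\,dx}.$$
By (F2), $m_s$ is nondecreasing.

Let $(S_s')$ be an independent copy of $(S_s)$. Let $\Psi$ be even, bounded and nondecreasing on $[0,\infty)$, with a bounded continuous derivative. The bounds on $v_s$ justify differentiating under the expectation. Conditioning on $(S_s,S_s')$ gives
$$\frac d{ds}\,\mathbb E\,\Psi\Big(\log\frac{S_s}{S_s'}\Big)=\mathbb E\Big[\Psi'\Big(\log\frac{S_s}{S_s'}\Big)\{m_s(S_s)-m_s(S_s')\}\Big]\ge0,$$
because the two factors never have opposite signs. The expectation being differentiated is continuous on $[0,1]$, by bounded convergence. Thus $|\log(S_0/S_0')|\le_{st}|\log(S_1/S_1')|$.

Finally, $|S/(S+S')-\tfrac12|=\tfrac12\tanh(\tfrac12|\log(S/S')|)$, which proves (c). The last assertions of the theorem follow from the relations at the end of Section 2.1.1. ∎

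**Remark A.1.** For $G(u)=u^2/2$, the arXiv version of [JLM10] prints $\mathbb EM_G=0.6955$ and $\mathbb EM_G^2=1.1028$. These values would contradict log-concavity, which forces $\mathbb EM_G^2\le2(\mathbb EM_G)^2$. The second value is a numerical slip. Indeed, the bound $u^2/2\ge su-s^2/2$, optimized over $s$, gives $\mathbb P(M_G>x)\le\exp\{-(32/27)^{1/2}x^{3/2}\}$, and hence $\mathbb EM_G^2<1.07$. Their series (2.19) sums to about $0.80$.

## B Causal statistic: lemmas, remainder term analysis, and proofs

### B.1 The local processes

We write the formulas for the right side of $a_0$ and drop the label $+$. For the left side, replace $U$ by $-U$ and $t_0-\xi$ by $\xi-t_0$. The symbol $\lesssim$ hides constants that depend only on $C$, $J$ and $t_0$.

Put $\sigma^2=K\kappa_0(a_0)$ and $\mathbf 1_u=\mathbf 1\{0<U\le h_nu\}$. For $0\le u\le\bar h/h_n$ define
$$N_k(u)=Kr_n^2\sum_{i\in I_k}\mathbf 1_u(\mathbf W_i),\qquad Z_k(u)=G_n(u)+Kr_n\sum_{i\in I_k}(t_0-\hat\xi_i)\mathbf 1_u(\mathbf W_i).$$
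Then
$$Kr_n\Lambda_k^+(t_0+r_nv)=\sup_u\{vN_k(u)+Z_k(u)-G_n(u)\}.\tag{5}$$
On the left side, the corresponding supremum equals the positive part of $Kr_n\Lambda_k^-(t_0-r_nv)$.

**Lemma B.1.** *Under Assumptions CM, M1 and N1–N3, the following hold on both sides.*

*(i) $\sup_u|N_k(u)-u|/(1+u)\to_p0$.*

*(ii) For each $D>0$, the $2K$ processes $Z_k^\pm$ converge jointly in distribution, in the uniform norm on $[0,D]$, to $\sigma B_k^\pm$, where the $B_k^\pm$ are independent Brownian motions.*

*(iii) For each $\epsilon>0$, $\lim_{D\to\infty}\limsup_n\mathbb P\{\sup_{u\ge D}|Z_k(u)|/G_n(u)>\epsilon\}=0$.*

*Proof.* For a function $\phi$ and a fold $V_j$ write
$$\mathbb G_{j,\phi}(u)=r_n\sum_{i\in V_j}\{(\phi\mathbf 1_u)(\mathbf W_i)-\mathbb P_0(\phi\mathbf 1_u)\}.\tag{6}$$
We have $N_k(u)-u=Kr_n\sum_{V_j\subset I_k}\mathbb G_{j,1}(u)$. So (i) follows from Lemma C.1 and $r_n\to0$.

Put $\phi_0=t_0-\xi(\cdot;\eta_\infty)$ and $\Delta_j=\xi(\cdot;\hat\eta_j)-\xi(\cdot;\eta_\infty)$. For $i\in V_j$ put $\omega_i=\hat\xi_i-\xi(\mathbf W_i;\hat\eta_j)$. By (1) and N1, $\mathbb P_0(\phi_0\mathbf 1_u)=-\Theta(h_nu)$. Since $nr_n=1/\Theta(h_n)$, we obtain
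$$Z_k=K\sum_{V_j\subset I_k}\big(\mathbb G_{j,\phi_0}-\mathbb G_{j,\Delta_j}-R_{S,j}-R_{V,j}\big),$$
where
$$R_{S,j}(u)=r_n|V_j|\,\mathbb P_0(\Delta_j\mathbf 1_u),\qquad R_{V,j}(u)=r_n\sum_{i\in V_j}\omega_i\mathbf 1_u(\mathbf W_i).$$
We treat the four terms in turn. By (2), a bound relative to $u$ suffices for (iii).

**The main term.** The conditional third absolute moment of $\phi_0$ given $A$ is bounded, and $\mathbb E(\phi_0^2\mid A=a)\to\kappa_0(a_0)$ as $a\to a_0$. Apply (F5) to $f_{n,u}=h_n^{-1/2}\phi_0\mathbf 1_u$, $u\le D$. These classes have bounded VC index, and $\mathbb P_0(f_{n,u}-f_{n,u'})^2\lesssim|u-u'|$. The envelope satisfies $n^{-1/2}\mathbb P_0|f_{n,D}|^3\lesssim Dr_n\to0$, which gives the Lindeberg condition. The covariances tend to $\kappa_0(a_0)(u\wedge u')$.

Functions belonging to opposite sides have disjoint supports and means tending to zero, so their covariances tend to zero. Different folds are independent. The main terms therefore converge jointly to independent Brownian motions with variance parameter $K^2(J/K)\kappa_0(a_0)/J=\sigma^2$. They satisfy (iii) by Lemma C.1.

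**The term $\mathbb G_{j,\Delta_j}$.** Condition on the data outside $V_j$, and write
$$\Delta_j=(Y-\mu_\infty)\Big(\frac1{\hat g_j}-\frac1{g_\infty}\Big)+\frac{\mu_\infty-\hat\mu_j}{\hat g_j}+\int(\hat\mu_j-\mu_\infty)(\mathbf l,A)\,dQ_0(\mathbf l).$$
By CM and N1, $\mathbb E(\Delta_j^2\mid A=a)\lesssim\min\{1,d_j(a)^2\}$. Lemma C.1 and N2 show that this term is uniformly $o_p(1)$ on $[0,D]$ and satisfies (iii).

**The term $R_{S,j}$.** By (1) and the Cauchy–Schwarz inequality, $|\mathbb E(\Delta_j\mid A=a)|\le Ce_j(a)$. Choose $\delta>0$ small enough that $|U|\le\delta$ implies $A\in\mathcal N$. Then
$$|R_{S,j}(u)|\le\begin{cases}Cu\,\sup_{\mathcal N}e_j/r_n,& h_nu\le\delta,\\[2pt] C\,G_n(u)\int e_j\,dF_0\,/\,\Theta(\delta),& h_nu>\delta.\end{cases}$$
By N3 these bounds are $o_p(1)\,u$ and $o_p(1)\,G_n(u)$. For large $n$, only the first case occurs on $[0,D]$.

**The term $R_{V,j}$.** Given $\hat\eta_j$ and $\mathbf W_i$, the variable $\omega_i$ is an average of $|V_j|$ bounded terms. All but one of them are independent and centred. So the conditional mean of $|\omega_i|$ is $\lesssim n^{-1/2}$.

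The nondecreasing process $\Xi(u)=r_n\sum_{i\in V_j}|\omega_i|\mathbf 1_u(\mathbf W_i)$ therefore satisfies $\mathbb E\,\Xi(u)\lesssim u\sqrt{h_n}$. Hence
$$\mathbb E\sup_u\frac{|R_{V,j}(u)|}{1+u}\le2\sum_{l=0}^{\lceil\log_2(1/h_n)\rceil}2^{-l}\,\mathbb E\,\Xi(2^l)\lesssim\sqrt{h_n}\log(1/h_n)\to0 .$$
The four estimates together give (ii) and (iii). ∎

**Lemma B.2.** *Under the same assumptions, consider the $2K$-vectors*
$$\mathbf X_n=\big(Kr_n^\pm\Lambda_k^\pm(t_0)\big)_{k,\pm},\qquad \mathbf Y_n=\Big(\sup_{u\ge0}\{\sigma B_k^\pm(u)-G_n^\pm(u)\}\Big)_{k,\pm}.$$
*Every subsequence has a further subsequence along which they converge in distribution to a common limit with independent, strictly positive coordinates. Under M2, $r_n^+/r_n^-\to1$, and the assertion also holds with $G_n^-$ replaced by $G_n^+$.*

*Proof.* By (2), each coordinate of $\mathbf Y_n$ lies between
$$\sup_{u\le1}\{\sigma B_k^\pm(u)-u\}>0\quad\text{and}\quad\sup_u\{\sigma B_k^\pm(u)-(u-1)_+\}<\infty .$$
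So $\mathbf Y_n$ is tight in $(0,\infty)^{2K}$.

By (2) and Lemma B.1(iii), we may restrict all suprema, in $\mathbf Y_n$ and in (5) with $v=0$, to $[0,D]$. The upper limit of the probability that this changes anything tends to zero as $D\to\infty$.

The maps $z\mapsto\sup_{u\le D}\{z(u)-G_n^\pm(u)\}$ are 1-Lipschitz for every $n$. Weak convergence to a tight limit is uniform over functions with a common bound and a common Lipschitz constant [vdVW96, Section 1.12]. By Lemma B.1(ii), the coordinatewise positive part of $\mathbf X_n$ thus has the same limit as $\mathbf Y_n$, along any subsequence where the latter converges. That limit is strictly positive, so the positive part can be dropped.

Now assume M2, which is symmetric in the two sides. For $c>1$ and small $h$, convexity gives $\Theta_-(c^3h)\ge\Theta_+(c^2h)\ge c^2\Theta_+(h)$. Hence $n\Theta_-(c^3h_n^+)^2\ge c^4h_n^+$, and so $h_n^-\le c^3h_n^+$ for large $n$. By symmetry $h_n^-/h_n^+\to1$. It follows that $r_n^+/r_n^-\to1$ and $\Theta_-(h_n^-)/\Theta_+(h_n^+)\to1$.

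Convexity gives $aG_n^\pm(u)\le G_n^\pm(au)$ for $a\ge1$, so factors tending to one can be absorbed into the argument. Thus M2 yields, for every $c>1$ and all large $n$,
$$G_n^-(u)\ge G_n^+(u/c)\quad\text{and}\quad G_n^+(u)\ge G_n^-(u/c)\qquad(u\le D).$$
Replacing $G_n^-$ by $G_n^+$ therefore changes a supremum over $[0,D]$ by at most $\sigma\sup_{u\le D}|B_k^-(u)-B_k^-(u/c)|$. Let $c\downarrow1$ and then $D\to\infty$. ∎

### B.2 Proof of Theorem 3.2

*(a)* With $G_n^-$ replaced by $G_n^+$, the coordinates of $\mathbf Y_n$ are independent copies of $\sigma M_{G_n^+/\sigma}$. Along a subsequence from Lemma B.2, the variables $T_n$ and $\mathbb T_{G_n^+/\sigma,K}$ therefore have a common limit $T$. Stochastic order is preserved under weak limits, so $T$ satisfies both inequalities in (4).

The two bounding laws are continuous. The portmanteau theorem and (3) give the coverage bounds along the subsequence, and hence along the whole sequence. For $K=1$, the ratio of two independent half-normal variables is the absolute value of a standard Cauchy variable. This gives the stated formula.

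For $v>0$, taking $u=1$ in (5) gives
$$Kr_n\Lambda_k^+(t_0+r_nv)\ge vN_k(1)+Z_k(1)-1,$$
where $N_k(1)\to_p1$ and $Z_k(1)=O_p(1)$. Also $r_n\Lambda^-(t_0+r_nv)\le r_n\Lambda^-(t_0)=O_p(1)$. For each fixed $w$, it follows that $\hat\theta_n(w)\le t_0+r_nv$ with probability near one when $v$ and $n$ are large. The lower bound is symmetric.

*(b)* We claim that $\sup(\sigma B-G_n^+)\to\sup(\sigma B-G_\beta)$ almost surely. For $\beta<\infty$, the convex functions converge locally uniformly, and (2) controls large $u$. For $\beta=\infty$, fix $\epsilon\in(0,1)$. Then $G_n^+\to0$ uniformly on $[0,1-\epsilon]$, and $G_n^+(u)/u\to\infty$ uniformly on $[1+\epsilon,\infty)$. Since $G_n^+\ge0$, letting $\epsilon\downarrow0$ proves the claim.

By Brownian scaling, the limit is distributed as a constant multiple of $M_{G_\beta}$. Now apply Lemma B.2, (3) and Theorem 3.1.

*(c)* For $u\ge D$ we have $G_n^\pm(u)/u\ge G_n^\pm(D)/D\to D^\beta$. So for bounded $v$, Lemma B.1(i) and (iii) allow us to restrict (5) to a large fixed $[0,D]$. Lemma B.1(ii) and $r_n^+/r_n^-\to1$ then give
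$$Kr_n\Lambda_k^\pm(t_0+r_nv)\to_d\sup_u\{\pm vu+\sigma B_k^\pm(u)-u^{\beta+1}\},$$
jointly over $k$, the two sides, and any finite set of $v$.

The event $\hat\theta_n(w)\le t_0+r_nv$ is the event that $w\Lambda^-\le(1-w)\Lambda^+$ at $t_0+r_nv$. The limiting equation is strictly monotone in $v$, and its root has at most countably many atoms. The roots therefore converge jointly in distribution. Rescaling time by $\sigma^{2/(2\beta+1)}$ identifies the limiting root as $\sigma^{2\beta/(2\beta+1)}\mathbb V_{\beta,K}(w)$.

For the last assertion put $q=(1-w_\alpha)/w_\alpha$. Chebyshev's inequality for Beta$(K,K)$ gives $q=1+O(K^{-1/2})$. Let $\tau_k>0$ be the first maximizer in $M_k^+(0)$. For $v\ge0$ we have $M_k^+(v)\ge M_k^+(0)+v\tau_k$ and $M_k^-(v)\le M_k^-(0)$. Hence
$$\mathbb V_{\beta,K}(1-w_\alpha)\le\frac{\big(q\sum_kM_k^-(0)-\sum_kM_k^+(0)\big)_+}{\sum_k\tau_k}.$$
The maxima have finite variance by log-concavity, so the numerator is $O_p(K^{1/2})$. The denominator grows at least linearly, by the law of large numbers.

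A symmetric lower bound holds for $\mathbb V_{\beta,K}(w_\alpha)$, which does not exceed $\mathbb V_{\beta,K}(1-w_\alpha)$. Both are therefore $O_p(K^{-1/2})$. Finally, $\beta/(2\beta+1)-1/2=-1/(4\beta+2)$. ∎

### B.3 Proof of Theorem 3.3

*Coverage.* On either side, Theorem 3.1(b) represents the coordinates of $\mathbf Y_n$ as $\sigma\psi(\zeta_k)$. Here the $\zeta_k$ are independent half-normal variables, and $\psi(x)/x$ is nondecreasing. Consequently
$$\frac{\min_k\psi(\zeta_k)}{\max_k\psi(\zeta_k)}\le\frac{\min_k\zeta_k}{\max_k\zeta_k}.$$
In every subsequential limit from Lemma B.2, each side thus has $\min/\max<c_\alpha$ with probability at least $\sqrt{1-\alpha}$. The two sides are independent. By the portmanteau theorem, the probability that $t_0$ belongs to both sets defining $\hat u_n$ and $\hat\ell_n$ has lower limit at least $1-\alpha$.

*Length.* Consider the right side. Put
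$$\Theta^*(s)=\sup_{0\le h\le\bar h}\{sh-\Theta(h)\},\qquad G_n^*(v)=\sup_{0\le u\le\bar h/h_n}\{vu-G_n(u)\}=\frac{\Theta^*(r_nv)}{\Theta(h_n)}.$$
Taking $u=1$ shows that $G_n^*(v)\ge v-1$.

The function $\Theta^*$ is positive and continuous on $(0,\infty)$. By M3 it is asymptotic to a constant times $s^{1+1/\beta_+}$ at zero, and it is asymptotic to $\bar hs$ at infinity. So $x\mapsto\log\Theta^*(e^x)$ is uniformly continuous. With $\lambda=(1+\epsilon)/(1-\epsilon)$, it follows that
$$\gamma_\epsilon:=\sup_{s>0}\Theta^*(\lambda s)/\Theta^*(s)\to1\qquad\text{as }\epsilon\downarrow0 .$$
Fix $\epsilon$ so small that $(\gamma_\epsilon^{-1}-4\epsilon)/(\gamma_\epsilon+4\epsilon)>c_\alpha$.

By Lemma B.1, if $C'$ and $n$ are large, then with probability near one
$$|N_k(u)-u|\le\epsilon(1+u)\quad\text{and}\quad|Z_k(u)|\le C'+\epsilon G_n(u)\qquad\text{for all }k,u .$$
On this event, (5) gives, for all $v>0$,
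$$G_n^*(v/\lambda)-\epsilon v-C'\le Kr_n\Lambda_k^+(t_0+r_nv)\le G_n^*(\lambda v)+\epsilon v+C' .$$
For $v\ge v_0=\max(2,C'/\epsilon)$ we have $\epsilon v+C'\le4\epsilon G_n^*(v)$. Thus $\min_k\Lambda_k^+(t)>c_\alpha\max_k\Lambda_k^+(t)$ for every $t\ge t_0+r_nv_0$, which means that $\hat u_n\le t_0+r_nv_0$. Under M3, $r_n^+\asymp n^{-\beta_+/(2\beta_++1)}$. The left side is treated in the same way. ∎

### B.4 Proof of Proposition 3.1

For (a), put $h_n^\pm=|F_0(a_0\pm\delta_n)-F_0(a_0)|$ and $r_n^\pm=(nh_n^\pm)^{-1/2}$. Then $r_n^+/r_n^-\to1$. For large $n$, formula (5) holds with $G_n=0$ and $u\in[0,1]$, and $\mathbb P_0(\phi_0\mathbf 1_u)=0$.

On $[0,1]$, the estimates proving Lemma B.1(i) and (ii) apply unchanged, since $h_n\to0$ and $nh_n\to\infty$. The $2K$ normalized maxima therefore converge to independent copies of $\sigma M_{G_\infty}$. Coverage follows from (3) and (4). The length is bounded by taking $u=1$, as in Section B.2.

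For (b), the window restricts (5) to $[0,D_n]$ with $D_n\to\infty$. Every limit in the proof of Theorem 3.2 was obtained by restricting to a fixed $[0,D]$, so the proof is unaffected. ∎

## C Empirical process and log-concavity results

We use the following published facts.

**(F1)** Marginals and convolutions of log-concave functions are log-concave. A weak limit of laws on $\mathbb R$ with log-concave densities is a point mass or has a log-concave density [DJ88, Chapter 2].

**(F2)** If $p$ is log-concave and $k\ge0$, the densities in $x$ proportional to $k(x)p(z-x)$ have monotone likelihood ratio in $z$. The mean of a bounded nondecreasing function under them is therefore nondecreasing in $z$ [Kar68].

**(F3)** A positive continuous density on an open interval, with quantile function $q$, is log-concave if and only if $1/q'$ is concave on $(0,1)$ [Bob96, Proposition A.1].

**(F4)** Run $B(u)-mu$ up to an independent exponential time of rate $\nu$. Its maximum, and its maximum minus its final value, are independent exponential variables. Their rates are $(m^2+2\nu)^{1/2}+m$ and $(m^2+2\nu)^{1/2}-m$ respectively. This is the Wiener–Hopf factorization [Ber96, Chapters VI–VII].

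**(F5)** Let $\{f_{n,u}:u\in[0,D]\}$ be suitably measurable VC classes of bounded index, with envelopes $\bar f_n$. Suppose that:

- $\mathbb P_0\bar f_n^2=O(1)$, and $\mathbb P_0\bar f_n^2\mathbf 1\{\bar f_n>\epsilon\sqrt n\}\to0$ for each $\epsilon>0$;
- $\sup_{|u-u'|\le\epsilon_n}\mathbb P_0(f_{n,u}-f_{n,u'})^2\to0$ whenever $\epsilon_n\to0$;
- the covariance functions converge pointwise.

Then the empirical processes converge weakly in $\ell^\infty[0,D]$ to the corresponding tight Gaussian process. The same holds when the index set is a finite disjoint union of intervals [vdV98, Theorem 19.28].

**Lemma C.1.** *Let $\phi$ be a fixed function, and define $\mathbb G_{j,\phi}$ by (6). If $\mathbb E(\phi^2\mid A)\le s$ on $\{0<U\le h_nD\}$, then*
$$\mathbb E\sup_{u\le D}\mathbb G_{j,\phi}(u)^2\le16sD .$$
*If $\mathbb E(\phi^2\mid A)\le s$ everywhere, then $\mathbb E\sup_{u\ge D}\mathbb G_{j,\phi}(u)^2/u^2\le64s/D$.*

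*Proof.* Symmetrization with independent signs costs a factor $4$. Given the data, the symmetrized sums form a martingale when ordered by $U_i$, and Doob's inequality costs another factor $4$. The resulting bound is $16r_n^2\,n\,\mathbb P_0(\phi^2\mathbf 1_D)\le16sD$. For the second claim, apply the first up to $2^{l+1}D$, divide by $(2^lD)^2$, and sum over $l\ge0$. ∎
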